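# Half-frequency resonance and a lemniscatic voltage law in the mean field theory of a sparse balanced network of quadratic integrate-and-fire neurons at large in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shot-noise continuity equation of a sparse inhibitory network of identical quadratic integrate-and-fire neurons with instantaneous synapses. For any positive drive and coupling in the balanced scaling, and all sufficiently large in-degrees $K$, we construct a periodic solution, prove that it is locally exponentially attracting, and find its limit as $K\to\infty$. In this limit the population bursts at the frequency of a free neuron, and each neuron fires in every second burst. The mean firing rate is asymptotic to $\sqrt{i_0}K^{1/4}/(2\pi)$, where $i_0$ is the drive. It is therefore independent of the coupling at leading order, and the balance of excitation and inhibition fails. The noise accumulated per cycle, relative to the width of the voltage distribution, tends to zero. Nevertheless the voltage density does not become Lorentzian: it approaches a moving Möbius image of the lemniscatic law $(1+V^4)^{-1/2}$. It stays at a positive distance from rational densities of any fixed degree, including those of the Ott–Antonsen and two circular cumulant ansätze. The proofs do not assume the diffusion approximation.

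## 1 Introduction

In the classical picture of a balanced network [1], a large excitatory drive is cancelled by recurrent inhibition, and the firing rate stays finite as the in-degree $K$ grows. Sparse networks of quadratic integrate-and-fire neurons (QIFs) have such a state, but in simulations it gives way to collective oscillations at large $K$ [2,3]. These oscillations are sustained by the fluctuations of the synaptic input, and a mean field theory with Poissonian shot noise reproduces them [4,5].

What is known about the developed oscillations comes from simulations and truncated models. Their frequency grows like $K^{1/4}$ [2,3], and they depart further from balance as $K$ increases [3]. The ratio $R_G$ of the collective frequency to the mean firing rate was at least $2$ in all simulations of [5]. We are not aware of a determination of the limiting oscillation. Rigorous constructions of periodic mean field solutions, such as [6,7], concern other neuron models and other mechanisms.

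Low dimensional descriptions start from the Ott–Antonsen, or Lorentzian, ansatz [8,9] and correct it with circular cumulants [10]. Perturbation theory around uniformly rotating states supports this procedure, because weak noise keeps those states close to the Ott–Antonsen manifold [11]. Ageeva and Goldobin [12] derived the two cumulant (2CC) reduction for shot noise. They found it accurate for time-independent and periodically driven states, and less accurate for self-excited oscillations. In this paper we find the low dimensional structure of a self-excited oscillation at large $K$.

A generic neuron obeys $\dot V=V^2+I$, is reset from $+\infty$ to $-\infty$, and receives kicks $V\to V-a$ at the Poisson rate $K\nu(t)$, where $I,a>0$. Its probability density satisfies [4,5,12]

$$
\partial_tP+\partial_V\big[(V^2+I)P\big]=K\nu\,[P(V+a,t)-P(V,t)],\qquad \nu=\lim_{V\to\infty}V^2P. \tag{1}
$$

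The density $w$ of the genuine phase $\psi=2\arctan(V/\sqrt I)$ then obeys

$$
\partial_tw=-2\sqrt I\,\partial_\psi w+K\nu(\mathcal T-1)w,\qquad \nu=2\sqrt I\,w(\pi,t), \tag{2}
$$

where $\mathcal T$ transports densities by one kick. We put $J=Ka/\sqrt I$ and consider the limit

$$
J\to\infty,\qquad J^3\ln J/K\to0. \tag{3}
$$

The balanced scaling $I=i_0\sqrt K$, $a=g_0/\sqrt K$ has $J=g_0K^{1/4}/\sqrt{i_0}$, so it satisfies (3) for all $i_0,g_0>0$. Define

$$
\Lambda=\int_{-\infty}^{\infty}\frac{dx}{\sqrt{1+x^4}},\qquad 
f_*(\varphi)=\frac1{\Lambda\sqrt{\cos^4\varphi+\sin^4\varphi}} .
$$

**Theorem.** *If $1/J$ and $J^3\ln J/K$ are sufficiently small, Eq. (1) has a positive classical solution of period $T$ with the following properties. Asymptotic statements refer to (3).*

*(i) The orbit is locally exponentially attracting. Every probability density $w$ in a $C^1$-neighbourhood of it generates a global solution of (2) whose $C^1$-distance to the orbit decays exponentially. The neighbourhood and the rate may depend on the parameters.*

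*(ii) With a universal constant $C_*>0$,*

$$
T\sim\frac{\pi}{\sqrt I},\qquad \int_0^T\nu\,dt\to\frac12,\qquad \max\nu\sim C_*Ka,\qquad \min\nu\sim\frac{\sqrt I}{2J\ln J}.
$$

*(iii) There are functions $v(t)$, $\Delta(t)>0$ and $\theta(t)$ satisfying*

$$
\dot\Delta=2v\Delta,\qquad \dot v=v^2-\Delta^2+I-Ka\nu,\qquad \dot\theta=\Delta, \tag{4}
$$

*such that, uniformly over one period and over $x=(V-v)/\Delta\in\mathbb R$,*

$$
\nu=(1+o(1))\,\Delta f_*(\theta),\qquad
P=\frac{1+o(1)}{\Lambda\Delta\sqrt{(x\cos\theta-\sin\theta)^4+(x\sin\theta+\cos\theta)^4}}. \tag{5}
$$

*During this period $\theta$ grows from $-\pi/4+o(1)$ to $\pi/4+o(1)$. Outside a vanishing fraction of the period, $\theta=o(1)$ and $P\sim(\Lambda\Delta)^{-1}(1+x^4)^{-1/2}$.*

Closing (4) with $\nu=\Delta/\pi$ gives the Montbrió–Pazó–Roxin model [9] for identical neurons. On the oscillation of the Theorem, the constant $1/\pi$ is replaced by $f_*(\theta)$.

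**Corollary.** *Fix $i_0,g_0>0$ in the balanced scaling and let $K\to\infty$. The solution of the Theorem has the following properties.*

*(a) The mean firing rate is $\bar\nu\sim\sqrt{i_0}K^{1/4}/(2\pi)$, and $R_G=1/(T\bar\nu)\to2$. The ratio $Ka\bar\nu/I$ of mean inhibition to excitation diverges like $J/(2\pi)$.*

*(b) With probability tending to one, during $o(K^{1/4}/\ln K)$ consecutive bursts a generic neuron fires once in every second burst and is silent in the others.*

*(c) For every $D$ there is $c_D>0$ such that, for large $K$, we have $\int|P(V,t)-\mathcal R(V)|\,dV\ge c_D$ for all $t$ and all rational functions $\mathcal R$ of degree at most $D$.*

The mechanism is as follows. Noise matters only between bursts, when the voltage distribution is very narrow. At the resonance a burst acts on the rescaled voltage as $x\mapsto-1/x$. The population therefore diffuses alternately along $\partial_x$ and $x^2\partial_x$, and the equilibrium of these two diffusions together is $(1+x^4)^{-1/2}$.

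Section 2 rewrites (1) in a moving frame. Section 3 treats the averaged noise, Section 4 the motion of the frame, and Section 5 the full shot noise. The periodic solution is constructed in Section 6, and its stability is proved in Section 7. The Corollary is derived in Section 8, and Section 9 concludes.

## 2 Continuity equation in a moving Möbius frame

Rescaling time and voltage, we set $I=1$ and $a=J/K$. Let $(v,\Delta,\theta)$ solve (4) with the exact firing rate. We introduce a label $\varphi\in\mathbb R/\pi\mathbb Z$ and its density $f$ by

$$
V=v+\Delta\cot(\varphi-\theta),\qquad P=\Delta^{-1}\sin^2(\varphi-\theta)\,f . \tag{6}
$$

This is a form of the Watanabe–Strogatz transformation [13,14], used for theta and QIF neurons in [15,16]. Equations (4) say precisely that $\dot V=V^2+1-J\nu$ at fixed $\varphi$. Thus $f$ is changed only by the fluctuating part $K\nu(\mathrm e^{a\partial_V}-1-a\partial_V)$ of the input.

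On densities, $\partial_V$ becomes $-\Delta^{-1}X_\theta$, where

$$
X_\theta f=\partial_\varphi\big[\sin^2(\varphi-\theta)f\big].
$$

We use $\theta$ as time, write $f=f(\theta,\varphi)$, and put

$$
\varepsilon=1/J,\qquad \Delta=Js^2,\qquad \rho(\theta)=f(\theta,\theta).
$$

Then $v=Jss'$, $\nu=J\rho s^2$, $dt=\varepsilon s^{-2}d\theta$ and $\nu\,dt=\rho\,d\theta$. Equations (1) and (4) become

$$
s''+s+\frac{\rho}{s}=\frac{\varepsilon^2}{s^3}, \tag{7}
$$

$$
\partial_\theta f=Nf,\qquad N=K\rho\,\big(\mathrm e^{-\beta X_\theta}-1+\beta X_\theta\big),\qquad \beta=\frac1{Ks^2}. \tag{8}
$$

Taylor's formula gives

$$
N=2m\int_0^1(1-\lambda)\,\mathrm e^{-\lambda\beta X_\theta}X_\theta^2\,d\lambda,\qquad m=\frac{\rho}{2Ks^4}. \tag{9}
$$

In particular $Nf=O((\varphi-\theta)^2)$ near the diagonal. Hence, for any prescribed positive coefficients $\rho,s$, a solution of (8) satisfies

$$
\frac{d^k}{d\theta^k}f(\theta,\theta)=(\partial_\varphi^kf)(\theta,\theta),\qquad k=1,2. \tag{10}
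$$

The solution of (1) is periodic if, for some $\Theta>0$,

$$
s(\theta+\Theta)=s(\theta),\qquad f(\theta+\Theta,\varphi+\Theta)=f(\theta,\varphi). \tag{11}
$$

We look for $\Theta\approx\pi/2$ and call $[-\Theta/2,\Theta/2]$ the cell.

Below, $\|\cdot\|_j$ is the $C^j$ norm in $\varphi$. Estimates for functions of $\varphi$ hold in each fixed $C^j$ once the small parameters in (3) are small enough. "Smooth" means $C^j$ with $j$ as large as needed; only finitely many $j$ are required. The subscripts $\mathrm e$ and $\mathrm o$ denote even and odd parts.

## 3 Averaged noise operator and the lemniscatic density

Let $Rh=h(\cdot+\pi/2)$ and $\Pi_\pm=(1\pm R)/2$. The averaged noise operator is

$$
L=\tfrac12\big(X_0^2+X_{\pi/2}^2\big).
$$

It commutes with $R$ and with $\varphi\mapsto-\varphi$. If $Rh=\pm h$, then $\Pi_\pm X_0^2h=Lh$.

Put $2\varphi=\operatorname{am}x$, with Jacobi functions of modulus $1/\sqrt2$ and quarter period $\Lambda/2$. Then $\cos^4\varphi+\sin^4\varphi=\operatorname{dn}^2x$, $f_*=\Lambda^{-1}\operatorname{nd}x$ and $\operatorname{dn}x\,\partial_\varphi=2\partial_x$. Therefore

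$$
Lh=\tfrac12\partial_\varphi\big[\operatorname{dn}\,\partial_\varphi(\operatorname{dn}\,h)\big],\qquad L(f_*H)=2f_*H_{xx}. \tag{12}
$$

So $L$ is conjugate to a Laplacian, and $f_*$ is its invariant probability density.

The infinitesimal Möbius deformations of $f_*$ are spanned by

$$
F_+=f_*'=2f_*\partial_x\!\operatorname{nd},\qquad 
F_-=-(f_*\cos2\varphi)'=-2f_*\partial_x\!\operatorname{cd},\qquad 
F_0=(f_*\sin2\varphi)'=2f_*\partial_x\!\operatorname{sd}.
$$

The function $F_0$ is even. The functions $F_\pm$ are odd, and positive on $(0,\pi/4)$. We differentiate the identities $\operatorname{nd}_{xx}=\frac32\operatorname{nd}-\operatorname{nd}^3$ and $\operatorname{cd}_{xx}=-\frac32\operatorname{cd}+\operatorname{cd}^3$, and use $\operatorname{cd}^2+\operatorname{nd}^2=2$. This gives

$$
LF_\pm=-\big[6(\operatorname{nd}^2-1)\pm3\big]F_\pm . \tag{13}
$$

We also need the odd function

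$$
q=\partial_\theta(X_\theta^2f_*)\big|_{\theta=0}=[X_0^2,\partial_\varphi]f_* .
$$

The commutator is unchanged if $\partial_\varphi$ is replaced by $\partial_\varphi-2X_0=\partial_\varphi(\cos2\varphi\,\cdot)$, which anticommutes with $R$. Projecting these two expressions for $q$ and using $Lf_*=0$, we find

$$
q_+:=\Pi_+q=LF_+,\qquad q_-:=\Pi_-q=-LF_- . \tag{14}
$$

**Lemma 1.** *Let $\mathcal A=\omega_1-\omega_2L$, where $\operatorname{Re}\omega_1\ge0$, $\omega_2\ge0$ and $(\omega_1,\omega_2)\neq0$. Then $\mathcal A$ is invertible on $C^\infty$ functions of zero mean, and $(\mathcal A^{-1}F_0)(0)\ne0$. Moreover, $\int_0^{\pi/4}W\mathcal A^{-1}F_\pm\,d\varphi\ne0$ for every weight $W>0$ with $\int_0^{\pi/4}\varphi W\,d\varphi<\infty$.*

*Proof.* Put $\vartheta=\pi x/\Lambda$, so that $\varphi\in(0,\pi/4)$ corresponds to $\vartheta\in(0,\pi/2)$. By (12), $\mathcal A$ multiplies $f_*\mathrm e^{\pm ik\vartheta}$, $k\ge1$, by a nonzero number whose modulus does not decrease with $k$.

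The Fourier series of nd, cd and sd with nome $\mathrm e^{-\pi}$ [17, §22.11] show that $F_+/f_*$, $F_-/f_*$ and $F_0/f_*$ are proportional to

$$
\sum_{n\ge1}\pm\frac{n\sin2n\vartheta}{\cosh n\pi},\qquad
\sum_{k\ \rm odd}\pm\frac{k\sin k\vartheta}{\sinh(k\pi/2)},\qquad
\sum_{k\ \rm odd}\pm\frac{k\cos k\vartheta}{\cosh(k\pi/2)}.
$$

On $(0,\pi/2)$ we have $|\sin 2n\vartheta|\le n\sin2\vartheta$ and $|\sin k\vartheta|\le k\sin\vartheta$. In the three quantities of the lemma, the total contribution of the higher harmonics relative to the first is therefore at most

$$
\sum_{n\ge2}2n^2\mathrm e^{-(n-1)\pi},\qquad 
\sum_{k=3,5,\dots}k^2\mathrm e^{-(k-1)\pi/2},\qquad 
\sum_{k=3,5,\dots}2k\,\mathrm e^{-(k-1)\pi/2}
$$

for $F_+$, $F_-$ and $F_0$, respectively. Each sum is less than $1/2$. ∎

## 4 Dynamics of the frame for strong coupling

### 4.1 Passage between two bursts

The limiting burst is described by

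$$
s_*''+s_*+f_*/s_*=0,\qquad s_*>0\ \text{ on }(0,\pi/2),\qquad s_*(0)=0,\quad s_*'(\pi/4)=0. \tag{15}
$$

To obtain a solution, shoot from $\pi/4$ with zero slope and variable height. The solution is concave, so the distance to its first zero is continuous in the height. This distance tends to $0$ for small heights and to $\pi/2$ for large ones, and thus takes the value $\pi/4$.

We fix such an $s_*$, which is symmetric about $\pi/4$, and extend it evenly through $0$. The energy $\frac12s_*'^2+\frac12s_*^2+f_*\ln s_*$ has the integrable derivative $f_*'\ln s_*$. Let $E_*$ be its limit at $\theta=0$.

Now let $\rho\in C^2[-1,1]$ be prescribed. The energy of (7) is

$$
\mathcal E=\tfrac12s'^2+\tfrac12s^2+\rho\ln s+\frac{\varepsilon^2}{2s^2},\qquad \mathcal E'=\rho'\ln s . \tag{16}
$$

Let $s$ be the solution with $s'(0)=0$ and $\mathcal E(0)=E$, where $s_0=s(0)$ is the small root of the latter equation. Put

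$$
p=\varepsilon/s_0,\qquad \theta_0=s_0/p,\qquad y=\theta/\theta_0 .
$$

**Lemma 2.** *As $\varepsilon\to0$, uniformly for $(\rho,E)$ in a small neighbourhood of $(f_*,E_*)$ in $C^2[-1,1]\times\mathbb R$, the following hold.*

*(a) $p^2\sim2\rho(0)\ln J$, and $s/s_0\to\sqrt{1+y^2}$ in $C^1$ on bounded sets of $y$.*

*(b) For a fixed $\theta_1>0$ and $\theta_0\le|\theta|\le\theta_1$, we have $|s'|\asymp|\ln|\theta||^{1/2}$ and $s\asymp|\theta s'|$. For $\theta_1\le|\theta|\le1$, we have $s\asymp1$.*

*(c) $\varepsilon\int s^{-2}d\theta\to\pi$ and $\int s^{-4}d\theta\sim\pi\theta_0/(2s_0^4)$. Both measures, once normalized, are tight in the variable $y$.*

*(d) If also $(\rho,E)\to(f_*,E_*)$, then $s\to s_*$ in $C^1$, locally on $0<|\theta|\le1$.*

*Proof.* The asymptotics of $p$ follows from $p^2/2=E+\rho(0)\ln(p/\varepsilon)-s_0^2/2$. The function $\hat s=s/s_0$ satisfies

$$
\hat s_{yy}=\hat s^{-3}-\rho/(p^2\hat s)-\theta_0^2\hat s,
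$$

which gives (a).

For (b), take $\theta\ge\theta_0$; negative $\theta$ are treated alike. Suppose that up to $\theta$ the function $s$ increases, stays below a small constant, and satisfies $|\mathcal E-E|\le1$. Since $s(\theta_0)\sim\sqrt2s_0$ and $s^2|\ln s|$ is increasing, we have $\varepsilon^2/(2s^2)\le0.6\rho(0)|\ln s|$.

Then (16) gives $s'^2\asymp|\ln s|$, and integration gives $\theta\asymp s|\ln s|^{-1/2}$. These bounds make $s$ and $\int_0^\theta|\ln s|$ small. Our suppositions thus persist up to a fixed $\theta_1$.

For (d), these bounds provide subsequential limits that solve the equation in (15) with $s(0+)=0$ and $\mathcal E(0+)=E_*$. Near $s=0$ such a limit satisfies

$$
\frac{d\theta}{ds}=\big(2\mathcal E-s^2-2f_*(\theta)\ln s\big)^{-1/2},\qquad \frac{d\mathcal E}{ds}=f_*'(\theta)\ln s\,\frac{d\theta}{ds}.
$$

The Lipschitz constant of this system in $(\theta,\mathcal E)$ is $O(|\ln s|^{1/2})$, which is integrable. The limit is therefore $s_*$. Continuous dependence extends the convergence to $|\theta|\le1$. After shrinking the neighbourhood, it also gives the last part of (b).

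Finally, (b) gives $\hat s\ge|y|/C$ for $\theta_0\le|\theta|\le\sqrt{\theta_0}$. For larger $|\theta|$ we have $s\ge|\theta|/C$, and this region is negligible in both integrals. Dominated convergence proves (c). ∎

### 4.2 Linear response

Variations $\gamma$ of $\rho$ and $\xi$ of $s$ are related by

$$
\xi''+Q\xi=-\gamma/s,\qquad Q=1-\rho/s^2+3\varepsilon^2/s^4 . \tag{17}
$$

We separate the displacement $\tau$ of the minimum of $s$ by setting

$$
\tau=-\xi'(0)/s''(0),\qquad \eta=\xi+\tau s',\qquad \tilde\gamma=\gamma+\tau\rho' .
$$

Then $\eta''+Q\eta=-\tilde\gamma/s$ and $\eta'(0)=0$. The variation of the energy is

$$
\mathcal E_1=s'\eta'-s''\eta+\tilde\gamma\ln s,\qquad \mathcal E_1'=\rho'\eta/s+\tilde\gamma'\ln s . \tag{18}
$$

Put $e=\mathcal E_1(0)$. The data $(\tau,e,\gamma)$, which may be complex, determine $\xi$. We measure them by

$$
M=|\tau|+|e|+\|\gamma\|_{\rm Lip},\qquad \|\gamma\|_{\rm Lip}=\|\gamma\|_\infty+\|\gamma'\|_\infty .
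$$

Let $W_\pm$ solve $W''+(1-f_*/s_*^2)W=0$ on $(0,\pi/4]$, with $(W_+,W_+')=(0,-1)$ and $(W_-,W_-')=(1,0)$ at $\pi/4$. Sturm comparison with $W''+W=0$ shows that both are positive on $(0,\pi/4)$. Since $\theta^2/s_*^2\to0$, comparison with an Euler equation gives $|W_\pm|+\theta|W_\pm'|=O(\theta^{-1/4})$. For Lipschitz $\gamma$ with $\gamma(0)=0$, define

$$
\ell_\pm(\gamma)=\int_0^{\pi/4}\frac{\gamma W_\pm}{s_*}\,d\theta,\qquad B_\pm=\ell_\pm(F_\pm)>0 .
$$

**Lemma 3.** *Let $\varepsilon\to0$, $(\rho,E)\to(f_*,E_*)$ and $\Theta\to\pi/2$, with $M$ bounded.*

*(a) We have $|\eta|\le CMs$. If $\gamma(0)\to0$, then $\eta/s\to0$ uniformly for bounded $y$.*

*(b) Suppose that $\tau$ and $e$ converge and that $\gamma$ converges uniformly. Then the values of $\xi_{\rm o},\xi_{\rm o}',\xi_{\rm e},\xi_{\rm e}'$ at $\Theta/2$ converge to linear functionals of the limiting data. With constants $c_1,c_2>0$, the limits satisfy*

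$$
\xi_{\rm o}=-\ell_+(\gamma_{\rm o})-B_+\tau,\qquad \xi_{\rm o}'=-\ell_-(\gamma_{\rm o})+B_-\tau, \tag{19}
$$

$$
(\xi_{\rm e},\xi_{\rm e}')=e\,(c_1,c_2)+O(\|\gamma_{\rm e}\|_{\rm Lip}), \tag{20}
$$

$$
c_1\xi_{\rm e}'-c_2\xi_{\rm e}=c_2\ell_+(\gamma_{\rm e})-c_1\ell_-(\gamma_{\rm e})\qquad\text{if }\gamma(0)=0. \tag{21}
$$

*Proof.* By (18),

$$
\frac{\eta(0)}{s_0}=\frac{\tilde\gamma(0)\ln s_0-e}{p^2-\rho(0)-s_0^2}.
$$

In the variable $y$, the equation for $\eta/s_0$ has bounded coefficients and forcing $O(M/p^2)$. Hence $|\eta|\le Cs_0(|\tilde\gamma(0)|+M/p^2)$ for bounded $y$. This proves the second claim in (a), since $\rho'(0)\to0$.

On $[\theta_0,\theta_1]$ we use

$$
(\eta/s')'=(\mathcal E_1-\tilde\gamma\ln s)/s'^2 . \tag{22}
$$

By Lemma 2(b), $|\eta|\le Cs\,(M+\sup_{[0,\theta]}|\mathcal E_1|)$. Gronwall's inequality in (18) then gives $|\mathcal E_1|\le CM$, whence $|\eta|\le CMs$ and $|\eta'|\le CM|s'|$. Beyond $\theta_1$ the equation is regular. This proves (a).

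Any subsequential limit $\eta$ solves the limiting equation for $\theta\neq0$, is $O(s_*)$, and satisfies (18) with $\mathcal E_1(0\pm)=e$. Here we use the weak-* convergence of $\tilde\gamma'$ and the $L^1$ convergence of $\ln s$. The same Gronwall argument, started at $0$, shows that these properties determine $\eta$. By reflection symmetry, $\eta_{\rm o}$ has forcing $\gamma_{\rm o}+\tau F_+$ and $\mathcal E_1(0)=0$, while $\eta_{\rm e}$ has forcing $\gamma_{\rm e}$ and $\mathcal E_1(0)=e$.

For the odd part, (18) and (22) give $|\eta_{\rm o}|+\theta|\eta_{\rm o}'|=O(\theta^2|\ln\theta|^{1/2})$. Green's formula with $W_\pm$ thus has no boundary term at $0$, and

$$
\eta_{\rm o}(\pi/4)=-\ell_+(\gamma_{\rm o}+\tau F_+),\qquad \eta_{\rm o}'(\pi/4)=-\ell_-(\gamma_{\rm o}+\tau F_+).
$$

Substitution shows that $(1-\cos2\theta)s_*'-s_*\sin2\theta$ is such an odd solution, with forcing $F_++F_-$. The second formula applied to it gives $s_*''(\pi/4)=-\ell_-(F_++F_-)$. Now (19) follows from $\xi=\eta-\tau s_*'$.

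For the even part, let $\zeta$ be the limiting solution with $e=1$ and no forcing. By (22), it is positive near $0+$. The function $\zeta'\sin\theta-\zeta\cos\theta$ vanishes at $0+$ and has derivative $f_*\zeta\sin\theta/s_*^2$. Hence

$$
c_1=\zeta(\pi/4)>0,\qquad c_2=\zeta'(\pi/4)>0,
$$

and (20) follows. Green's formula with $\zeta=c_1W_--c_2W_+$ gives (21), because its boundary term at $0$ is $O(s_*s_*')\to0$. ∎

## 5 Shot noise over many cycles

Take $(\rho,E)$ as in Lemma 2 and a detuning $c\in[-1,1]$. Define

$$
\delta=\int_{-\pi/4}^{\pi/4}m\,d\theta\sim\frac\pi2\rho(0)^2\,\frac{J^3\ln J}{K},\qquad \Theta=\frac\pi2+c\delta .
$$

Thus $\delta$ is the noise per cycle, and (3) means $\varepsilon,\delta\to0$. With $\beta_0=\max\beta=1/(Ks_0^2)$, we have

$$
\beta_0\asymp\varepsilon\delta,\qquad K\theta_0\beta_0^2\asymp\delta,\qquad 1/K=o(\delta).
$$

Extend $\rho$ and $s$ periodically from the cell, allowing jumps at its ends. Let $U$ be the propagator of the linear equation (8), and let

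$$
Sh=\big[U(\Theta/2,-\Theta/2)h\big](\cdot+\Theta).
$$

The operator $L_c=L+c\partial_\varphi$ is a nondegenerate Fokker–Planck operator on the circle. It has a unique invariant probability density $f_c$, and its semigroup decays exponentially on functions of zero mean, uniformly in $|c|\le1$.

**Lemma 4.** *For each $j\ge1$, uniformly in $(\rho,E,c)$ as $\varepsilon,\delta\to0$, the following hold.*

*(a) $U$ is bounded on $C^j$ over $O(1/\delta)$ cells, and*

$$
S=R\big[1+\delta(X_0^2+c\partial_\varphi)\big]+o(\delta)\quad\text{as a map }C^{j+4}\to C^j. \tag{23}
$$

*(b) On functions of zero mean, $\|S^n\|_{C^j\to C^j}\le C\mathrm e^{-n\delta/C}$. Consequently*

$$
\|(z-S)^{-1}\|_{C^j\to C^j}\le C/\delta\qquad\text{for }|z|\ge1. \tag{24}
$$

*(c) $S$ has a unique fixed point $f^0$ of mass one, and $\|f^0-f_c\|_j\to0$.*

*Proof.* (a) We identify a density $h$ with the even function on $\mathbb R^2\setminus\{0\}$ that is homogeneous of degree $-2$ and equals $h(\varphi)$ at $(\cos\varphi,\sin\varphi)$. Then $X_\theta h(\mathbf x)=\mathsf n_\theta\mathbf x\cdot\nabla h$, where

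$$
\mathsf n_\theta=\binom{\cos\theta}{\sin\theta}(\sin\theta,\,-\cos\theta),\qquad \mathsf n_\theta^2=0 .
$$

The sum $\mathsf n_\theta+\mathsf n_{\theta+\pi/2}$ is the rotation generator $\Omega$, which represents $\partial_\varphi$.

Put $b=-\beta\mathsf n_\theta$, and run through the given interval backwards with the clock $du=K\rho|d\theta|$. Kolmogorov's equation gives

$$
Uh=\mathbb E[h\circ Y],\qquad dY=b(u)Y(u-)\,(d\mathcal N-du),\qquad Y(0)=1,
$$

where $\mathcal N$ is a unit Poisson process and $Y\in SL_2(\mathbb R)$ is evaluated at the final time.

Kunita's inequality [18, Theorem 4.4.23] states that, for predictable $F$ and $k\ge2$,

$$
\mathbb E\sup\Big|\int F\,(d\mathcal N-du)\Big|^k\le C_k\,\mathbb E\Big[\Big(\int|F|^2du\Big)^{k/2}+\int|F|^kdu\Big].
$$

Over $n$ cells, $\int|b|^2du\sim2n\delta$ and $|b|^2\le\delta$. Gronwall's inequality therefore gives, for bounded $n\delta$,

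$$
\mathbb E\sup_u|Y(u)-1|^k\le C_k(n\delta)^{k/2}. \tag{25}
$$

The same bound holds for $Y^{-1}$, since $\det Y=1$. The norm of $h\mapsto h\circ Y$ on $C^j$, $j\ge0$, is bounded by a polynomial in $|Y|$. So $U$ is bounded.

By (9) and Lemma 2(c), the integral of $N$ over the cell is $\delta X_0^2+o(\delta)$. Duhamel's formula now gives (23).

(b) The kicks do not regularize densities, so we need a substitute for parabolic smoothing. We integrate by parts in the jump times [19]. As in [20], it suffices to reproduce the required derivative approximately.

Fix a small $t_0>0$ and take an even $n\sim t_0/\delta$. Let $u_i$ be the jump times. For a $C^1$ function $\chi$ of compact support, put $\mathcal D=\sum_i\chi(u_i)\partial_{u_i}$. The matrix $Y$ is continuous and piecewise $C^1$ in the $u_i$ on the support of $\chi$. Conditioning on the number of jumps and integrating by parts, we obtain

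$$
\mathbb E\,\mathcal D(h\circ Y)=-\mathbb E\Big[h\circ Y\sum_i\chi'(u_i)\Big],\qquad 
\mathbb E\Big(\sum_i\chi'(u_i)\Big)^2=\int\chi'^2du. \tag{26}
$$

Since $b$ commutes with $1+b$, differentiation of the ordered product $Y$ gives

$$
Y^{-1}\mathcal DY=\sum_i\chi(u_i)\,Y(u_i)^{-1}b'(u_i)Y(u_i-).
$$

In each cell choose $\chi=C_0\chi_0(y)$, where $\chi_0\ge0$ is a fixed nonzero bump supported in $(0,1)$. By Lemma 2(a), the $l$-th cell contributes $C_0\beta_0(c_0\mathsf n_{l\Theta}+o(1))$ to $\int\chi b'du$, with a constant $c_0\ne0$. We take $C_0=2/(nc_0\beta_0)$ and pair consecutive cells. As $|du|\asymp K\theta_0|dy|$, this gives

$$
\int\chi b'du=\Omega+o(1),\qquad \int|\chi b'|du\le C,\qquad \sup|\chi b'|=o(1),\qquad \int\chi'^2du\le \frac C{t_0}.
$$

Thus $\sum_i\chi(u_i)b'(u_i)\to\Omega$ in $L^2$, and $\sum_i|\chi(u_i)b'(u_i)|$ is bounded in $L^4$. Together with (25), this yields

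$$
\|Y^{-1}\mathcal DY-\Omega\|_{L^2}\le C\sqrt{t_0}+o(1).
$$

Now take expectations in the identity

$$
\partial_\varphi(h\circ Y)=\mathcal D(h\circ Y)+(\Omega-Y^{-1}\mathcal DY)\mathbf x\cdot\nabla(h\circ Y).
$$

By (26), with $C$ independent of $t_0$,

$$
\|S^nh\|_j\le\big(C\sqrt{t_0}+o(1)\big)\|h\|_j+Ct_0^{-1/2}\|h\|_{j-1}.
$$

Fixing $t_0$ small and interpolating, we arrive at

$$
\|S^nh\|_j\le\tfrac14\|h\|_j+C\|h\|_0 . \tag{27}
$$

By (23), $S^2=1+2\delta L_c+o(\delta)$. A telescoping sum shows that, for fixed $i$, $S^{in}-\exp(it_0L_c)\to0$ as a map $C^5\to C^0$. Both operators are bounded on $C^0$, so mollification gives the same convergence as a map $C^1\to C^0$.

For $h$ of zero mean we thus have $\|S^{in}h\|_0\le(C\mathrm e^{-i/C}+o(1))\|h\|_1$. Iterating (27) a fixed large number $l$ of times gives $\|S^{ln}h\|_j\le\frac12\|h\|_j$. With (a), this proves (b).

(c) The unique fixed point of $S^2$ of mass one is $f_c+(1-S^2)^{-1}(S^2-1)f_c$. By uniqueness it is also fixed by $S$. It equals $f_c+o(1)$, because $(S^2-1)f_c=o(\delta)$. ∎

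## 6 Periodic solution

For small $r>0$, consider the closed convex set of triples $(\rho_1,E,c)$ with

$$
\|\rho_1\|_{C^2[-1,1]}\le r^2,\qquad |E-E_*|\le r,\qquad |c|\le r .
$$

Put $\rho=f_c+\rho_1$, construct $s$ as in Section 4, and solve (8) on the cell starting from $f^0$. We obtain a solution of (7), (8) and (11) if $f(\theta,\theta)=\rho(\theta)$ on the cell and the mismatch

$$
\Phi=(\Phi_1,\Phi_2)=\big(s_{\rm o}(\Theta/2),\ s_{\rm e}'(\Theta/2)\big)
$$

vanishes.

We have $f_c=f_*+cf_1+O(c^2)$, where $f_1=-L^{-1}F_+$ is odd. By Lemma 1, $\ell_+(f_1)\ne0$. By Lemma 2(d), $\Phi=o(1)$ at $(\rho,E)=(f_*,E_*)$.

At fixed $\Theta$, the derivative of $\Phi$ with respect to $(\rho,E)$ is described by Lemma 3(b) with $\tau=0$. The convergence there is uniform on bounded sets of $C^2$, by compactness. The mean value theorem gives

$$
\Phi=\big(-c\,\ell_+(f_1),\ c_2(E-E_*)\big)+o(r), \tag{28}
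$$

where first $\varepsilon,\delta\to0$ and then $r\to0$.

Let $\tilde\rho_1=f(\theta,\theta)-f_c(\theta)$ on the cell, continued outside it by its quadratic Taylor polynomials at the ends. By (10) and Lemma 4, $\|\tilde\rho_1\|_{C^2}=o(1)$. Hence, for small fixed $r$ and small $\varepsilon,\delta$, the map

$$
(\rho_1,E,c)\mapsto\big(\tilde\rho_1,\ E-\Phi_2/c_2,\ c+\Phi_1/\ell_+(f_1)\big)
$$

sends our set into itself.

This map is continuous, since $f^0$ is unique and bounded in higher norms. It is compact, since for fixed $J,K$ formula (10) bounds the Lipschitz constant of $\tilde\rho_1''$. Schauder's theorem provides a fixed point.

Letting $r\to0$ slowly enough, we obtain periodic solutions with

$$
\rho\to f_*\ \text{in }C^2,\qquad E\to E_*,\qquad c\to0,\qquad \sup_{|\theta|\le\Theta/2}\|f(\theta,\cdot)-f_*\|_j\to0 . \tag{29}
$$

In particular they are positive. By Lemma 2,

$$
T=\varepsilon\int s^{-2}d\theta\to\pi,\qquad \int_0^T\nu\,dt=\int_{-\Theta/2}^{\Theta/2}\rho\,d\theta\to\frac12 .
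$$

Since $\nu=J\rho s^2$, and $f_*$ is minimal at $0$, we also have

$$
\max\nu\sim Jf_*(\pi/4)s_*(\pi/4)^2,\qquad \min\nu\sim Jf_*(0)s_0^2\sim\frac1{2J\ln J}.
$$

Restoring the units gives (ii).

To obtain (5), we insert (29) in (6) and use

$$
(\cos\varphi,\sin\varphi)=\sin(\varphi-\theta)\,(x\cos\theta-\sin\theta,\ x\sin\theta+\cos\theta).
$$

The last statement of (iii) follows from Lemma 2(c).

## 7 Stability of the collective oscillation

### 7.1 Reduction to Floquet multipliers

Linearize (2) about the periodic solution, on $C^1$ functions of zero mean. The period map is a sum of two terms. The first is the propagator with $\nu(t)$ prescribed, which is conjugate to $S$ through (6). The second is the Duhamel integral of the feedback through $\nu$. At each time the feedback has rank one, with the smooth range spanned by $(\mathcal T-1)w$. So the second term is compact and takes smooth values.

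By Lemma 4(b), the essential spectral radius is less than one. The period map fixes $\partial_tw$. We shall prove that the induced map on the quotient by $\partial_tw$ has no eigenvalue $z$ with $|z|\ge1$. Note that such an eigenvector would be smooth, by (24).

This suffices for (i). Indeed, some iterate of the induced map then has norm at most $1/4$, uniformly along the orbit. Equation (2) is a translation group perturbed by a bounded quadratic map of $C^1$, so its solution maps are smooth. Write a nearby state as a closest point of the orbit plus a remainder. After the chosen number of periods, its distance $d$ to the orbit becomes at most $d/4+O(d^2)\le d/2$. Iteration gives (i).

In the moving frame, a perturbation is a triple $\Xi=(h,\xi,\xi')$ at $\theta=-\Theta/2$, where $h$ is the variation of $f$. Let $\mathcal M$ be the period map of the linearization of (7) and (8), including the shift of $\varphi$ by $\Theta$.

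The frame contains a redundancy. A Möbius relabelling $\varphi\mapsto\mathsf g(\varphi)$, together with $\theta\mapsto\mathsf g(\theta)$ and $\Delta\mapsto\mathsf g'(\theta)\Delta$, preserves the form (6) and the physical solution. Its generators $Z\in\operatorname{span}(1,\cos2\varphi,\sin2\varphi)$ give solutions $\Xi_Z$ of the linearized system, with

$$
h_Z=-\partial_\varphi(Zf)-Z(\theta)Nf,\qquad \xi_Z=-Zs'+\tfrac12Z's,\qquad \gamma_Z=-(Z\rho)'. \tag{30}
$$

They form a space $\mathcal G$ of dimension three, because $\xi_Z\equiv\gamma_Z\equiv0$ with $Z\ne0$ would make $\rho s^2$ constant.

We have $\mathcal M\Xi_Z=\Xi_{Z(\cdot+\Theta)}$. Thus $\mathcal G$ splits into invariant subspaces $\mathcal G_\pm$, defined by $RZ=\pm Z$. The eigenvalue on $\mathcal G_+$ is $1$, and those on $\mathcal G_-$ are $\mathrm e^{\pm2i\Theta}\to-1$.

The map from $\Xi$ to the variation of $w$ is onto, with a two-dimensional kernel. The preimage of the line spanned by $\partial_tw$ therefore has dimension three. It contains $\mathcal G$, and so equals $\mathcal G$. Changing time from $t$ to $\theta$ only adds multiples of $\partial_tw$. It remains to exclude

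$$
\mathcal M\Xi=z\Xi+\Xi_Z,\qquad \Xi\notin\mathcal G,\qquad |z|\ge1. \tag{31}
$$

Suppose that (31) holds along a sequence with $\varepsilon,\delta\to0$. We pass to subsequences freely. Either $z\to\pm1$, or $z$ stays away from both points.

### 7.2 Perturbation of the density over one cycle

Let $h(\theta,\varphi)$ be the evolving variation of $f$, with initial value $h$. Put $\gamma(\theta)=h(\theta,\theta)$, and define $\tau,e,\eta,\tilde\gamma,M$ as in Section 4.2. We regard $N$ as a function of $(\theta,\rho,s)$. Then $\tilde h=h(\theta,\cdot)+\tau Nf$ satisfies

$$
\begin{aligned}
\partial_\theta\tilde h-N\tilde h&=(\tau N_\theta+\tilde\gamma N_\rho+\eta N_s)f\\
&=m\Big[\tau\,\partial_\theta(X_\theta^2)+\Big(\frac{\tilde\gamma}\rho-\frac{4\eta}s\Big)X_\theta^2\Big]f+O(m\beta M).
\end{aligned} \tag{32}
$$

Since $N_\theta=[N,\partial_\varphi]$, the derivative $\partial_\theta\tilde h$ vanishes on the diagonal. So $\gamma$ and $\gamma'$ are the diagonal values of $\tilde h$ and $\partial_\varphi\tilde h$.

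At the ends of the cell, $Nf=O(1/K)=o(\delta)$. Integrating (32) with Lemmas 2(c) and 3(a), we write the first component of (31) as

$$
(z-S)h=-h_Z+\delta R\big(\tau q+\mu X_0^2f_*\big)+o(\delta)M,\qquad 
\mu=\frac1\delta\int m\Big(\frac{\tilde\gamma}\rho-\frac{4\eta}s\Big)d\theta. \tag{33}
$$

The same lemmas show that $|\mu|\le CM$, and that $\mu\to0$ if $M$ is bounded and $\gamma(0)\to0$.

### 7.3 Multipliers near $\pm1$

Let $z\to\sigma\in\{+1,-1\}$. Since $\mathcal M-z$ is invertible on $\mathcal G_{-\sigma}$, we can add an element of this space to $\Xi$ so that $RZ=\sigma Z$.

The solution (30) has $\tau=Z(0)+o(|Z|)$ and $\gamma(0)=-Z'(0)f_*(0)+o(|Z|)$. By adding an element of $\mathcal G_\sigma$ we can therefore also arrange that

$$
\tau=0,\qquad\text{and}\qquad \gamma(0)=0\ \text{ if }\sigma=-1 .
$$

Put $\omega=\delta+|z-\sigma|$ and normalize $M+|Z|/\omega=1$. This is possible because $M=|Z|=0$ would give $\Xi=0$, by (33) and (24).

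From $Sf^0=f^0$ and (23) we get $Rf^0=f^0+O(\delta)$, and hence $(S-\sigma)h_Z=O(\delta|Z|)$. We apply (24) both directly and in the identity

$$
(z-\sigma)(z-S)^{-1}h_Z=h_Z+(z-S)^{-1}(S-\sigma)h_Z .
$$

This gives $(z-S)^{-1}h_Z=O(|Z|/\omega)$. By (33), $h$ is bounded in each $C^j$. We may thus assume that

$$
h\to h_\infty,\qquad Z/\omega\to Z_\infty,\qquad (\sigma z-1)/\omega\to\omega_1,\qquad \delta/\omega\to\omega_2 .
$$

Here $|\omega_1|+\omega_2=1$, and $\operatorname{Re}\omega_1\ge0$ because $|z|\ge1$.

Equation (33) first gives $Rh_\infty=\sigma h_\infty$. Next we apply $\sigma\Pi_\sigma/\omega$ to it and use (23). The term with $\mu$ disappears: for $\sigma=1$ because $\Pi_+X_0^2f_*=Lf_*=0$, and for $\sigma=-1$ because $\gamma(0)=0$. We obtain

$$
(\omega_1-\omega_2L)h_\infty=\sigma(Z_\infty f_*)'. \tag{34}
$$

By (32), $\gamma\to h_\infty$ in $C^1$ on the cell.

In the limit, the other two components of (31) say that $\xi_{\rm o}=\xi_{\rm e}'=0$ at $\pi/4$ if $\sigma=1$, and that $\xi_{\rm o}'=\xi_{\rm e}=0$ there if $\sigma=-1$. By (19), $\ell_\sigma((h_\infty)_{\rm o})=0$. For $\sigma=-1$ we also have $h_\infty(0)=0$.

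The right-hand side of (34) is a multiple of $F_+$ if $\sigma=1$. It is a combination of the odd function $F_-$ and the even function $F_0$ if $\sigma=-1$. Lemma 1 therefore forces $Z_\infty=0$ and $h_\infty=0$. Then $e\to0$ by (20), which contradicts the normalization.

### 7.4 Multipliers away from $\pm1$

Now $\mathcal M-z$ is invertible on $\mathcal G$, so we may take $Z=0$ and $M=1$. By (33) and (24), $h=O(1)$ in each $C^j$. Then (23) gives $(z-R)h=O(\delta)$, and hence $h=O(\delta)$. By (32), $\|\gamma\|_{\rm Lip}=O(\delta)$. Consequently $\mu\to0$ and $|\tau|+|e|\to1$.

Put $\kappa=(z-1)/(z+1)$. It stays away from $0$ and $\infty$, and $\operatorname{Re}\kappa\ge0$. The last two components of (31) read

$$
\mathcal B\xi:=\big(\xi_{\rm e}-\xi_{\rm o}/\kappa,\ \xi_{\rm e}'-\kappa\xi_{\rm o}'\big)\big|_{\Theta/2}=0 .
$$

By Lemma 3, the limit of this condition is $e(c_1,c_2)+\tau(B_+/\kappa,-\kappa B_-)=0$. So $\tau$ stays away from zero, and

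$$
\kappa^2\to-A_+/A_-,\qquad A_+=c_2B_+>0,\qquad A_-=c_1B_->0. \tag{35}
$$

The limiting multiplier lies on the unit circle. We must therefore compute the next order in $\delta$, and no error that depends only on $\varepsilon$ may enter the result.

Write $\xi=e\xi^1+\tau\xi^2+\xi^3$, where $\xi^1,\xi^2,\xi^3$ have the data $(0,1,0)$, $(1,0,0)$ and $(0,0,\gamma)$. The functions $\xi^1$ and $\xi^2$ are real. The term of $\det(\mathcal B\xi^1,\mathcal B\xi^2)$ that does not contain $\kappa$ is the odd part of their Wronskian. It vanishes exactly, because the Wronskian is constant. Hence $\mathcal B\xi=0$ implies the exact relation

$$
\tau\big(\hat A_-\kappa+\hat A_+/\kappa\big)=\det(\mathcal B\xi^1,\mathcal B\xi^3), \tag{36}
$$

with real coefficients $\hat A_\pm\to A_\pm$.

From (33) we have

$$
\frac h{\delta\tau}=\frac{q_+}{z-1}-\frac{q_-}{z+1}+o(1).
$$

By (32), $\tilde h/(\delta\tau)$ has the same limit at each fixed $\theta<0$, while $q$ is added to it at each fixed $\theta>0$. So the uniformly Lipschitz functions $\gamma/(\delta\tau)$ converge uniformly. On $[0,\pi/4]$, the odd and even parts of their limit are

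$$
\tfrac12\big(q_+/\kappa+\kappa q_-\big)\qquad\text{and}\qquad \tfrac12(q_++q_-),
$$

with the limiting value of $\kappa$. Formulas (19) and (21) now turn (36) into

$$
\hat A_-\kappa+\hat A_+/\kappa=\delta\,(G+o(1)),\qquad 
G=\frac{\kappa^2-1}{2}\Big[c_1\ell_-(q_-)+\frac{c_2}{\kappa^2}\ell_+(q_+)\Big], \tag{37}
$$

where $G$ is evaluated at the limiting $\kappa$.

We insert (13), (14) and (35). The contributions of the constants $\pm3$ in (13) cancel, leaving

$$
G=-3(A_++A_-)\sum_{\pm}\frac{\ell_\pm\big((\operatorname{nd}^2-1)F_\pm\big)}{\ell_\pm(F_\pm)} .
$$

This is strictly negative, since $\operatorname{nd}>1$, $F_\pm>0$ and $W_\pm>0$ on $(0,\pi/4)$. But the left-hand side of (37) has nonnegative real part. This contradiction excludes (31) and completes the proof of the Theorem. ∎

## 8 Spike trains and cumulant truncations

Part (a) of the Corollary follows directly from (ii).

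For (b), we call the time interval with $l\Theta<\theta<(l+1)\Theta$ the $l$-th burst; its length is $T$. The label of a neuron is moved by the projective action of a matrix that solves $dY=\beta\mathsf n_\theta Y(d\mathcal N-du)$ forwards in time. Estimate (25) applies to this matrix too. Since $\delta\asymp K^{-1/4}\ln K$, over the stated number of bursts the label stays within $o(1)$ of its initial value, in probability. Over the same range, $l\Theta=l\pi/2+o(1)$.

A neuron fires when $\theta-\varphi$ crosses $\pi\mathbb Z$. These crossings are always upward, because kicks fix the point $V=\infty$. The initial label has a bounded density, so it lies within $o(1)$ of a multiple of $\pi/2$ only with probability $o(1)$. Outside these exceptional events the neuron fires exactly once in alternate bursts, and never in the others.

For (c), we change the variable from $V$ to $x=\tan\varphi$. This Möbius map preserves $L^1$ distances and raises the degree of a rational density by at most two. By (29), it turns $P$ into $(1+o(1))\Lambda^{-1}(1+x^4)^{-1/2}$, uniformly over the period.

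Suppose that rational functions of bounded degree converged in $L^1$ to the limiting density. Normalize the joint coefficient vector of their numerators and denominators, and pass to a subsequence that also converges almost everywhere. The limit would represent $(1+x^4)^{-1/2}$ as a rational function, which it is not. This proves (c). ∎

The 2CC ansatz of [10,12] for the circular moments is

$$
z_n=\varkappa_1^n+\tfrac12n(n-1)\varkappa_2\varkappa_1^{n-2}.
$$

Its Fourier series sums to a rational density in $V$ of bounded degree. The same is true whenever $z_n$ is $\varkappa_1^n$ times a polynomial in $n$ of bounded degree. No such ansatz can converge to the density of our oscillation as $K\to\infty$.

## 9 Conclusion

At large in-degree, the shot-noise mean field equation has a locally attracting oscillation on which balance fails. Its limit is universal: the bursts occur at the frequency of a free neuron, half of the population fires in each of them, and the voltage law is lemniscatic. The value $2$, which bounded $R_G$ from below in the simulations of [5], is the exact limit of $R_G$ on this oscillation.

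For this oscillation, the natural starting point of a reduction is (4) with $\nu=\Delta f_*(\theta)$. The noise per cycle is small, but at the resonance its effect on the shape of the distribution accumulates over about $1/\delta$ cycles. This is why the outcome differs from the perturbative one of [11]. It does not conflict with the accuracy of the 2CC model at the parameter values tested in [12].

We have not proved that this oscillation is the only attractor, and we give no explicit threshold for $K$. One of the small parameters in the proof is $1/\ln J$, so the limit may be approached slowly. Finally, the results concern Eq. (1), which assumes Poissonian input. Whether they hold for a network with quenched connections, whose neurons would fire almost regularly in this regime, remains open.

## References

1. C. van Vreeswijk, H. Sompolinsky, Science **274**, 1724 (1996).
2. M. di Volo, A. Torcini, Phys. Rev. Lett. **121**, 128301 (2018).
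3. M. di Volo, M. Segneri, D. S. Goldobin, A. Politi, A. Torcini, Chaos **32**, 023120 (2022).
4. D. S. Goldobin, M. di Volo, A. Torcini, Phys. Rev. Lett. **133**, 238401 (2024).
5. D. S. Goldobin, M. V. Ageeva, M. di Volo, F. Tixidre, A. Torcini, Phys. Rev. E **112**, 034301 (2025).
6. E. Luçon, C. Poquet, Commun. Math. Phys. **373**, 907 (2020); arXiv:2107.02468.
7. Q. Cormier, E. Tanré, R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, arXiv:2008.11116.
8. E. Ott, T. M. Antonsen, Chaos **18**, 037113 (2008).
9. E. Montbrió, D. Pazó, A. Roxin, Phys. Rev. X **5**, 021028 (2015).
10. I. V. Tyulkina, D. S. Goldobin, L. S. Klimenko, A. Pikovsky, Phys. Rev. Lett. **120**, 264101 (2018).
11. V. Vlasov, M. Rosenblum, A. Pikovsky, J. Phys. A **49**, 31LT02 (2016).
12. M. V. Ageeva, D. S. Goldobin, *Low dimensional dynamics of a sparse balanced synaptic network of quadratic integrate-and-fire neurons*, arXiv:2508.06253.
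13. S. Watanabe, S. H. Strogatz, Physica D **74**, 197 (1994).
14. S. A. Marvel, R. E. Mirollo, S. H. Strogatz, Chaos **19**, 043104 (2009).
15. C. R. Laing, J. Math. Neurosci. **8**, 4 (2018).
16. B. Pietras, R. Cestnik, A. Pikovsky, Phys. Rev. E **107**, 024315 (2023).
17. F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions* (Cambridge University Press, 2010).
18. D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd edn. (Cambridge University Press, 2009).
19. E. A. Carlen, É. Pardoux, in *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics* (Kluwer, 1990), p. 63.
20. M. Hairer, J. C. Mattingly, Ann. Math. **164**, 993 (2006).
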